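# Optimal Oracle Bounds for Decision-Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can afford only $k$ responses to $m$ entities must decide which entities will share a response. When responses are available through a best-response oracle, greedy merging is known to recover a $\max(1/k,k/m)\ge 1/\sqrt m$ fraction of the optimal utility. Algorithms for combinatorial auctions raise the worst case to order $\sqrt{\log m/m}$. We determine the optimal trade-off between utility and oracle calls for every $k$. Up to polynomial factors in the number of calls and a $1+o(1)$ factor in the utility, recovering a fraction $\rho=o(1)$ takes exactly $\exp\big((m/k^2)h(k\rho)\big)$ calls, where $h(x)=x\ln x-x+1$ and $\rho\ge 1/k$. This gives the optimal ratio up to absolute constants for every budget $Q\ge m$. For superpolynomial, subexponential budgets, the worst case over $k$ is $(2.485\ldots+o(1))\sqrt{\ln Q/m}$. We also determine the worst-case ratio of greedy merging to within an additive $2/m$ for every $k\ge3$, closing the factor of 2 left by its original analysis.

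## 1 Introduction

A clustering is useful to an agent when the members of each cluster can be served well by one response. Kleinberg, Papadimitriou, and Raghavan (1998; 2004) formalized this objective as a *segmentation problem*. Bard and colleagues (2015) studied the case where the responses are too numerous to list, as in an extensive-form game, but an oracle can find the best response to any given cluster. Their main theorem says that, for nonnegative utilities, greedily merging $m$ entities into $k$ clusters obtains a $\max(1/k,k/m)\ge1/\sqrt m$ fraction of the optimum. They also gave instances on which merging obtains only about $2/\sqrt m$.

A small example suggests how to do better. Suppose there are $k$ types of opponent and $k$ opponents of each type, and each type has a counter-strategy that earns 1 against it and 0 against the rest. A cluster with one opponent of each type earns 1. A random cluster of the same size earns about $\ln k/\ln\ln k$, because some type is over-represented by chance. The best of many random clusters earns more still. The difficulty is to collect this gain $k$ times on disjoint clusters, when the utilities are unequal and unknown.

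The closest stronger results concern combinatorial auctions. A segmentation problem is a welfare maximization problem for $k$ bidders who share one XOS valuation, meaning a maximum of nonnegative additive functions. For the broader class of monotone subadditive valuations, Dobzinski, Nisan, and Schapira (2010) obtained a ratio of $\Omega(1/\sqrt m)$ with polynomially many value queries. Qiu and Weinberg (2024) improved this to $\Omega(\sqrt{b/m})$ with $2^{O(b)}$ value queries, for $b=\Omega(\log m)$. Their mechanism is also truthful and permits distinct valuations. To our knowledge, it gives the best previous guarantee for our problem in the worst case over $k$. Square-root barriers for value queries are due to Dobzinski and colleagues (2010) and to Mirrokni, Schapira, and Vondrák (2008). These results leave open the dependence on $k$ and the leading constant.

In this paper, we address both questions. We give a sampling algorithm (Theorem 1) and a matching impossibility result (Theorem 2), which holds even if the oracle accepts arbitrary weights on the entities. With $Q\ge m$ calls, the optimal ratio is

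$$\Theta\left(\min\left\{1,\ \frac1k+\frac km\cdot\frac{\ln Q}{\ln\!\big(2+(k^2/m)\ln Q\big)}\right\}\right).\tag{1}$$

For polynomial $Q$ and $k\approx\sqrt{m\ln m}$, this exceeds the guarantees of both Bard *et al.* and Qiu and Weinberg by a factor of order $\log m/\log\log m$. For superpolynomial $Q$ we obtain the leading constant whenever the ratio tends to zero (Corollary 1). Finally, we return to greedy merging. We raise its guarantee from $1/\sqrt m$ to $2/(\sqrt m+1)$, and give a bound for each $k\ge3$ that is tight to within $2/m$ (Theorems 3 and 4).

## 2 Background

We first fix the problem and the oracle model, and then state the probabilistic facts we use.

### 2.1 Segmentation Problems

Let $E$ be a set of $m$ **entities**, $R$ a set of **responses**, and $u:E\times R\to[0,\infty)$ a **utility function**. For $C\subseteq E$ and a partition $P$ of $E$, write

$$u(C)=\max_{r\in R}\sum_{e\in C}u(e,r),\qquad u(P)=\sum_{C\in P}u(C).$$

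The maxima are assumed to be attained. Let $u_k^*$ be the largest utility of a $k$-element partition, and assume $u_k^*>0$. The set function $u$ is monotone and subadditive. In particular, a partition with fewer than $k$ nonempty clusters can be split into exactly $k$ at no loss, and we do this without comment.

For any $z:E\to\mathbb R$, write $z(C)=\sum_{e\in C}z(e)$. To analyse an algorithm, we fix an optimal partition $T_1,\dots,T_k$ and call its members **classes**. We also fix a best response to each class. The **weight** $w(e)$ is the utility of $e$ under the response to its class, and $W=w(E)=u_k^*$. Nonnegativity gives

$$u(C)\ \ge\ \max_i w(C\cap T_i)\ \ge\ w(C)/k.\tag{2}$$

Thus every partition has utility at least $W/k$.

### 2.2 Response Oracles

Given $C\subseteq E$, a **response oracle** returns a best response $f(C)$. The algorithm may then read $u(e,f(C))$ for every $e\in E$, and it has no other access to $R$. A **weighted response oracle** is stronger: it accepts any $c\in\mathbb R^E$ and returns a maximizer of $\sum_e c(e)u(e,r)$. Guarantees must hold however the oracle breaks ties. Our algorithms use only the unweighted oracle.

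The **greedy algorithm** of Bard *et al.* starts from singletons and repeatedly merges two clusters of minimum **loss**

$$\ell(A,B)=u(A)+u(B)-u(A\cup B),$$

until it reaches a $k$-element partition $G_k$. They showed that it can be run with $O(m^2)$ calls and that $u(G_k)\ge\max(1/k,k/m)\,u_k^*$.

### 2.3 Random Samples

A **$p$-sample** of a set contains each element independently with probability $p$. Let $h(x)=x\ln x-x+1$, with $h(0)=1$. This function is convex, increases on $[1,\infty)$, and satisfies $0\le h(x)\le(x-1)^2$. The binary relative entropy is

$$\mathrm{KL}(\beta\|p)=p\,h\Big(\frac\beta p\Big)+(1-p)\,h\Big(\frac{1-\beta}{1-p}\Big).$$

We use three standard facts.

- For integers $0\le i\le s$, we have $\Pr[\mathrm{Bin}(s,p)=i]\ge\exp(-s\,\mathrm{KL}(i/s\|p))/(s+1)$ (Cover and Thomas 2006).
- Two increasing events in a $p$-sample are nonnegatively correlated (Harris 1960).
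- A sum of independent $[0,B]$-valued variables with total variance $\sigma^2$ exceeds its mean by more than $\Delta$ with probability at most $\exp(-\Delta^2/(2\sigma^2+2B\Delta/3))$. This is Bernstein's inequality (Boucheron, Lugosi, and Massart 2013).

## 3 Exploiting Random Samples

Fix $2\le k\le m$. For $\rho\ge1/k$, define

$$\Lambda(\rho)=\frac m{k^2}\,h(k\rho).$$

Given a target ratio $\rho\in[1/k,1]$, put $L=\Lambda(\rho)$ and $N=\lceil 8m^6\exp L\rceil$. We combine two procedures, each of which repeatedly keeps the best of $N$ samples. Random sampling was used to maximize a single XOS function by Filmus and colleagues (2021), and random partitions underlie Qiu and Weinberg's mechanism. Esmer and colleagues (2022) obtained relative-entropy exponents for sampling-based approximation in a different setting.

### 3.1 Covering

The first procedure applies the marginal-gain rule of Nemhauser, Wolsey, and Fisher (1978) to responses found by sampling.

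**Algorithm 1** Cover$(p)$

1. Set $y(e)=0$ for every $e$.
2. Repeat $k$ times:
   - Draw $N$ independent $p$-samples of $E$ and call the oracle on each.
   - Keep a returned response $r$ that maximizes the gain $\sum_e\max(u(e,r)-y(e),0)$.
   - Set $y(e)\leftarrow\max(y(e),u(e,r))$ for every $e$.
3. Cluster the entities according to their best kept response.

### 3.2 Peeling

Covering loses utility when its samples overlap. The second procedure avoids this loss by removing each chosen cluster.

**Algorithm 2** Peel

1. Set $E_k=E$.
2. For $j=k,k-1,\dots,2$:
   - Draw $N$ independent $(1/j)$-samples of $E_j$.
   - Among those of size at least $|E_j|/j$, let $C_j$ maximize $u$. If there are none, let $C_j=E_j$.
   - Set $E_{j-1}=E_j\setminus C_j$.
3. Return $C_k,\dots,C_2,E_1$.

Given $\varepsilon\in(0,1/2]$, set $\eta=\varepsilon/5$. The **sampling algorithm** runs Cover$(1/k)$, Cover$(\eta/k)$, Peel, and the greedy algorithm, and returns the best of the four partitions. It makes $O(m^7\exp L)$ oracle calls and $O(m^8\exp L)$ other elementary operations.

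Peeling can fail if its early choices remove too many heavy entities. The analysis shows that covering succeeds whenever heavy entities carry enough weight to matter.

## 4 Theoretical Results

Theorem 1 bounds the utility of the sampling algorithm, and Theorem 2 shows that its cost is necessary. We then derive the optimal ratio for a given budget, and finish with the greedy algorithm.

### 4.1 The Cost of a Given Ratio

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is $\rho_0>0$ with the following property. Let $u$ be nonnegative, $2\le k\le m$, and $1/k\le\rho\le1$. The sampling algorithm makes $O(m^7\exp\Lambda(\rho))$ oracle calls, and with probability at least $1-1/m$ its output $P$ satisfies*

$$u(P)\ \ge\ \begin{cases}(1-\varepsilon)\,\rho\,u_k^*&\text{if }\rho\le\rho_0,\\[2pt] \rho\,u_k^*/9&\text{otherwise.}\end{cases}$$

The proof uses three lemmas. Lemma 1 shows that some class has a good chance of being over-represented in a sample, whatever the sizes and weights of the classes. Lemmas 2 and 3 apply it to the two procedures.

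**Lemma 1.** *Let $0<p<1$, $a>p$, and $H\subseteq E$ satisfy $(p|H|/k)\,h(a/p)\le L$. Let $z:E\to\mathbb R$ have $z(H)>0$. Then one of the sets $S=T_i\cap H$ satisfies, for a $p$-sample $C$,*

$$\Pr\left[z(C\cap S)\ge\frac a{1+a}\cdot\frac{z(H)}k\right]\ \ge\ \frac{p\exp(-L)}{2m^3}.$$

*Proof.* We first show that if $|S|=s$, $z(S)>0$, and $p\le\beta\le1$, then

$$\Pr[z(C\cap S)\ge\beta z(S)]\ \ge\ \frac{p}{2m^3}\exp(-s\,\mathrm{KL}(\beta\|p)).\tag{3}$$

There is an integer $t\ge\lfloor\beta s\rfloor$ with $\Pr[|C\cap S|=t]\ge\exp(-s\,\mathrm{KL}(\beta\|p))/(s+1)$. Indeed, take $t=\lfloor\beta s\rfloor$ if this is at least $ps$, and take the mode $\lfloor(s+1)p\rfloor$ otherwise. If $t<\beta s$, increase $t$ by one, which multiplies the probability by at least $p/s$.

Now arrange $S$ in a uniformly random cycle, as in Katona's (1972) method. The $s$ arcs of length $t$ have average $z$-value $(t/s)z(S)\ge\beta z(S)$, so at least one reaches $\beta z(S)$. Each arc is a uniform $t$-subset. Hence a uniform $t$-subset reaches this value with probability at least $1/s$. As $s^2(s+1)\le2m^3$, this proves (3).

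It remains to choose the class. Put

$$S_i=T_i\cap H,\qquad \theta=\frac{a\,z(H)}{(1+a)k},\qquad b_i=\frac{z(S_i)}\theta.$$

If some $b_i\ge1/p$, apply (3) to $S_i$ with $\beta=p$. Otherwise the numbers $\zeta_i=p\max(b_i-1,0)$ lie in $[0,1)$. Their average is at least $p/a$, since the $b_i$ average to $1+1/a$.

Let $F(\zeta)=1/h(1/\zeta)=\zeta/g(\zeta)$, where $g(\zeta)=\zeta-1-\ln\zeta$, and extend it continuously by $F(0)=0$. On $(0,1)$,

$$F'(\zeta)=\frac{-\ln\zeta}{g(\zeta)^2}>0,\qquad F''(\zeta)=\frac{1-\zeta+(2\zeta-1)\ln\zeta}{\zeta\,g(\zeta)^3}\ge0.$$

The last inequality follows from $(2\zeta-1)\ln\zeta\ge\zeta\ln\zeta\ge\zeta-1$. Jensen's inequality now gives

$$\sum_i\frac Lp\,F(\zeta_i)\ \ge\ \frac{Lk}{p\,h(a/p)}\ \ge\ |H|.$$

Therefore some $i$ with $\zeta_i>0$ has $|S_i|\le(L/p)F(\zeta_i)$, that is, $|S_i|\,p\,h(1/\zeta_i)\le L$.

Take $\beta=1/b_i\in(p,1)$, so that $1/\zeta_i=\beta/(p(1-\beta))$. By the convexity of $h$ and the bound $\ln(\beta/p)\ge1-p/\beta$,

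$$p\,h\Big(\frac1{\zeta_i}\Big)-p\,h\Big(\frac\beta p\Big)\ \ge\ \frac{\beta^2}{1-\beta}\ln\frac\beta p\ \ge\ \frac{(\beta-p)^2}{1-p}\ \ge\ (1-p)\,h\Big(\frac{1-\beta}{1-p}\Big).$$

Thus $|S_i|\,\mathrm{KL}(\beta\|p)\le L$. Since $\beta z(S_i)=\theta$, inequality (3) completes the proof. □

**Lemma 2.** *Let $m^{-2}\le p<1$, $a>p$, and $H\subseteq E$ satisfy $(p|H|/k)\,h(a/p)\le L$. With probability at least $1-\exp(-m)$, Cover$(p)$ obtains utility at least*

$$\frac{a\,w(H)}{(1+2a)(1+2pk)}.$$

*Proof.* Condition on the start of a round, and put $z=w-y$. We claim that, except with probability $\exp(-2m)$, the round gains at least

$$\frac a{1+a}\cdot\frac{z(H)}k-2p\,y(E).\tag{4}$$

This is immediate if $z(H)\le0$. Otherwise take $S$ from Lemma 1. By (2), the response to a sample $C$ has gain at least

$$u(C)-y(C)\ \ge\ z(C\cap S)-y(C\setminus S).$$

The two terms on the right are independent. By Markov's inequality, $y(C\setminus S)\le2p\,y(E)$ with probability at least $1/2$. So each sample achieves (4) with probability at least $\exp(-L)/(4m^5)$, and the claim follows from the choice of $N$.

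With probability at least $1-k\exp(-2m)\ge1-\exp(-m)$, every round achieves (4). Let $V$ be the final value of $y(E)$, which is the sum of the gains and is at most the utility of the output. Throughout the run, $y(H)\le y(E)\le V$. Summing (4) gives

$$V\ \ge\ \frac a{1+a}\,(w(H)-V)-2pkV.$$

Rearrange, and use $(1+a)(1+2pk)+a\le(1+2a)(1+2pk)$. □

**Lemma 3.** *Let $K\ge1$ and $1/k<\rho\le\eta^2$. Suppose that the entities of weight at most $KW/m$ have total weight at least $(1-\eta)W$, and that*

$$\frac{\eta^4m}{3K^2k}\ \ge\ L+8\ln m+3.\tag{5}$$

*With probability at least $1-1/m$, Peel obtains utility at least $(1-4\eta)\rho W$.*

*Proof.* Let $B=KW/m$. Put $v(e)=w(e)$ if $w(e)\le B$, and $v(e)=0$ otherwise. Write $x=k\rho$ and $\mu_j=v(E_j)/j$. The size requirement in Peel ensures that $|E_j|\le jm/k$.

We first bound the utility of each chosen cluster. Condition on $E_j$, and apply Lemma 1 with $H=E_j$, $z=v$, $p=1/j$, and $a=x/j$. Its hypothesis holds because $|E_j|/j\le m/k$. Together with (2), it shows that a sample $C$ satisfies

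$$u(C)\ \ge\ \frac{\rho\,\mu_j}{1+x/j}\tag{6}$$

with probability at least $\exp(-L)/(2m^4)$. This is trivially true as well when $\mu_j=0$.

A sample is distributed as one part of a uniformly random assignment of $E_j$ to $j$ parts. By symmetry, $|C|\ge|E_j|/j$ with probability at least $1/j$. This event and (6) are both increasing. By Harris's inequality, they hold together with probability at least $\exp(-L)/(2m^5)$. Hence, except with probability $\exp(-m)$, every $C_j$ is one of the samples and satisfies (6).

Next we bound the weight removed. Put $\Delta=\eta^2W/k$. For a sample in round $j$, the variable $v(C)$ has conditional mean $\mu_j$ and variance at most $B^2m/k=K^2W^2/(mk)$. Also $B\Delta\le K^2W^2/(mk)$. Bernstein's inequality gives

$$\Pr[v(C)>\mu_j+\Delta]\ \le\ \exp\Big(-\frac{\eta^4m}{3K^2k}\Big).$$

There are at most $9m^7\exp L$ samples in total. By (5), all of them satisfy $v(C)\le\mu_j+\Delta$, except with probability $1/(2m)$. The two failure probabilities sum to at most $1/m$.

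When neither failure occurs, $\mu_{j-1}\ge\mu_j-\Delta/(j-1)$ in every round. So for $j\ge\eta k$,

$$\mu_j\ \ge\ \mu_k-\Delta/\eta\ \ge\ (1-2\eta)W/k,\qquad x/j\ \le\ \rho/\eta\ \le\ \eta.$$

Since $\eta k>1/\eta\ge2$, there are at least $(1-\eta)k$ such rounds. By (6), their clusters have total utility at least $(1-\eta)(1-2\eta)\rho W/(1+\eta)\ge(1-4\eta)\rho W$. □

*Proof of Theorem 1.* If $\rho=1/k$, every partition suffices. Otherwise Lemma 2 with $p=1/k$, $a=\rho$, and $H=E$ gives $\rho W/9$.

For the sharper bound, note that $\eta\,h((1-\eta)x/\eta)/h(x)\to1-\eta$ as $x\to\infty$. Choose $X\ge2$ so that this quotient is at most 1 for all $x\ge X$, and put

$$K=\frac{h(4X/\eta^2)}{h(1+\eta)},\qquad \xi=\frac{\eta^4}{6K^2}.$$

Choose $\rho_0\le\eta^2$ so that $\rho_0h(X)\le\xi$, and so that $\xi\sqrt{m/X}\ge8\ln m+3$ for all $m\ge1/\rho_0$. These constants depend only on $\varepsilon$.

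Let $\rho\le\rho_0$ and $x=k\rho$. Then $m\ge k\ge1/\rho_0$, and in particular $\eta/k\ge m^{-2}$. Let $H^+=\{e:w(e)>KW/m\}$, so that $|H^+|\le m/K$. We use the first of the following cases that applies.

*Case 1: $x\le1+\eta$ or $\rho\le k/m$.* The greedy algorithm obtains at least $\max(1/k,k/m)W\ge(1-\eta)\rho W$.

*Case 2: $x\ge X$.* By the choice of $X$, Lemma 2 applies with $p=\eta/k$, $a=(1-\eta)\rho$, and $H=E$. It gives at least

$$\frac{(1-\eta)\rho W}{(1+2\rho)(1+2\eta)}\ \ge\ (1-5\eta)\rho W.$$

*Case 3: $w(H^+)\ge\eta W$.* Take $p=\eta/k$ and $a=4\rho/\eta$. Since $1+\eta<x<X$,

$$\frac{p|H^+|}k\,h\Big(\frac ap\Big)\ \le\ \frac{m}{Kk^2}\,h\Big(\frac{4X}{\eta^2}\Big)\ =\ \frac m{k^2}\,h(1+\eta)\ \le\ L.$$

Lemma 2 with $H=H^+$ gives at least $4\rho W/((1+8\eta)(1+2\eta))\ge\rho W$, as $\eta\le1/10$.

*Case 4: none of the above.* We verify (5). Since $1/k\le\rho_0$ and $1<x<X$, we have $L\le\rho_0h(X)\,m/k\le\xi m/k$. Since $k/m<\rho<X/k$, we have $m/k>\sqrt{m/X}$, and so $8\ln m+3\le\xi m/k$. Adding these bounds gives (5), and Lemma 3 yields $(1-4\eta)\rho W$. □

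We now show that the exponent $\Lambda(\rho)$ is necessary. The proof follows the hidden-set method of Dobzinski *et al.* (2010) and Mirrokni *et al.* (2008). We obtain the exact exponent by hiding the good responses behind a relative-entropy ball.

**Theorem 2.** *Let $2\le k\le m$ and $1/k\le\rho\le1$. For every randomized algorithm making at most $Q$ calls, even to a weighted response oracle, there is a nonnegative instance on which its output $P$ satisfies*

$$\mathbb E\,u(P)\ \le\ \big(\rho+k(Q+k)\exp(-\Lambda(\rho))\big)\,u_k^*.$$

*Proof.* Put $p=1/k$ and $L=\Lambda(\rho)$. We may assume $L>0$. Identify each response with its vector of utilities, and define the compact set of *decoys*

$$R_0=\{0\}\cup\Big\{q\in[0,\infty)^E:\ \sum_e p\,h(q(e)/p)\le L\Big\}.$$

For each $c\in\mathbb R^E$, fix a decoy $q_c$ maximizing $c\cdot q$. Assign the entities independently and uniformly to hidden sets $Y_1,\dots,Y_k$. Let $R$ consist of $R_0$ and the indicator vectors of these sets, so that $u_k^*\ge m$. The oracle answers $c$ with $q_c$ whenever $q_c$ is optimal in $R$.

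We claim that for every fixed $c$ and $i$,

$$\Pr[c(Y_i)>c\cdot q_c]\ \le\ \exp(-L).\tag{7}$$

If $c$ has no positive coordinate, the zero decoy makes this probability 0. Otherwise let $q(e)=p\exp(\lambda c(e))$ for $\lambda\ge0$. The quantity

$$\sum_e p\,h(q(e)/p)\ =\ \lambda\,c\cdot q-\sum_e(q(e)-p)$$

is continuous in $\lambda$, vanishes at 0, and tends to infinity. Choose $\lambda>0$ at which it equals $L$. Then $q\in R_0$, and

$$\mathbb E\exp(\lambda c(Y_i))\ =\ \prod_e(1+q(e)-p)\ \le\ \exp(\lambda\,c\cdot q-L).$$

Markov's inequality and $c\cdot q\le c\cdot q_c$ prove (7).

Fix the algorithm's random choices and run it on the instance with response set $R_0$. Its queries and its output $C_1,\dots,C_k$ do not depend on the hidden sets. Treat the indicator vectors of the output clusters as $k$ further queries. By (7), except with probability $k(Q+k)\exp(-L)$, the fixed decoy is optimal in $R$ for every one of these queries. On that event, the run on $R$ is identical, and each $u(C_j)$ is attained by a decoy $q_j$. This decoy is nonzero, because the constant vector $p$ is itself a decoy.

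Define $q(e)=q_j(e)$ for $e\in C_j$. Then $q(E)=u(P)$, and $\sum_e p\,h(q(e)/p)\le kL$ because $h\ge0$. By Jensen's inequality,

$$\frac mk\,h\Big(\frac{k\,u(P)}m\Big)\ \le\ kL\ =\ \frac mk\,h(k\rho).$$

Hence $u(P)\le\rho m\le\rho u_k^*$. Outside this event, the ratio $u(P)/u_k^*$ is at most 1. Averaging the ratio over the algorithm's random choices, and then fixing the hidden sets, proves the theorem. □

### 4.2 The Best Ratio for a Given Budget

Let $\alpha(m,k,Q)$ be the supremum of the ratios that a randomized algorithm with at most $Q$ calls can guarantee in expectation. Let $\Lambda^{-1}:[0,\infty)\to[1/k,\infty)$ be the inverse of $\Lambda$, and put

$$\kappa=\min_{x>1}\frac x{\sqrt{h(x)}}=2.485\ldots$$

The minimum is attained at the root $x_*=4.921\ldots$ of $x\ln x=2(x-1)$.

**Corollary 1.** *Let $2\le k\le m\le Q$. The following statements hold for both kinds of oracle.*

*(a) The ratio $\alpha(m,k,Q)$ is given by (1), with absolute implied constants.*

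*(b) If $\ln Q/\ln m\to\infty$ and $\Lambda^{-1}(\ln Q)\to0$, then $\alpha(m,k,Q)=(1+o(1))\,\Lambda^{-1}(\ln Q)$.*

*(c) If $\ln Q/\ln m\to\infty$ and $\ln Q=o(m)$, then $\min_k\alpha(m,k,Q)=(\kappa+o(1))\sqrt{\ln Q/m}$.*

Part (a) includes budgets too small to run the sampling algorithm. For these, the following lemma gives the right order without any calls.

**Lemma 4.** *Let $1/k\le\rho\le1$ and $\Lambda(\rho)\le\frac12\ln k$. Assigning the entities independently and uniformly to $k$ clusters gives expected utility at least $\rho W/30$.*

*Proof.* Put $x=k\rho$. By (2), we may assume $x\ge30$. Let $n=\lceil m/k\rceil$, and cut the classes into at most $2k$ pieces of size at most $n$. Write the weights of the pieces as the rows of a $2k\times n$ array, padded with zeros.

By (2), the expected utility of one cluster is at least the expected largest row sum of a $(1/k)$-sample of the cells. This expectation is a convex function of the array, and is invariant under permutations of rows and of columns. It is therefore at least its value on the constant array with entries $W/(2kn)$. So

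$$\mathbb E\,u(P)\ \ge\ \frac W{2n}\,\mathbb E M,$$

where $M$ is the maximum of $2k$ independent $\mathrm{Bin}(n,1/k)$ variables.

Let $t=\max(1,\lfloor\rho m/k\rfloor)\ge\rho n/4$. We claim that $\Pr[\mathrm{Bin}(n,1/k)\ge t]\ge1/k$. This is clear if $t=1$. Otherwise divide the trials into $t$ groups, each of size at least $\lfloor1/\rho\rfloor\ge1/(2\rho)$. Each group contains a success with probability at least $1-\exp(-1/(2x))\ge1/(4x)$. Since $x\ln(4x)\le2h(x)$ for $x\ge30$, we have $t\ln(4x)\le2\Lambda(\rho)\le\ln k$, which proves the claim.

Thus $\Pr[M\ge t]\ge1/2$, and $\mathbb E\,u(P)\ge\rho W/16$. □

*Proof of Corollary 1.* For $c,x\ge1$ we have $h(cx)-c\,h(x)=cx\ln c+1-c\ge0$. Hence, for $s\ge0$,

$$\Lambda^{-1}(s)\ \le\ \Lambda^{-1}(cs)\ \le\ c\,\Lambda^{-1}(s).\tag{8}$$

Theorem 2, together with $\alpha\le1$, gives

$$\alpha(m,k,Q)\ \le\ (1+2/m)\,\Lambda^{-1}(\ln Q+3\ln m).$$

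If $m$ is sufficiently large and $Q\ge m^{16}$, the sampling algorithm fits within the budget with $\rho=\min\{1,\Lambda^{-1}(\ln Q-8\ln m)\}$. By Theorem 1 and (8), this proves (b). It also proves $\alpha=\Theta(\min\{1,\Lambda^{-1}(\ln Q)\})$ in this range.

The same estimate holds in the remaining ranges. For bounded $m$, use $\alpha\ge1/k\ge1/m$. If $Q<m^{16}$ and $k\ge m^{1/3}$, use Lemma 4 and (8), since $\frac12\ln k\ge(\ln Q)/96$. If $Q<m^{16}$ and $k<m^{1/3}$, then $\Lambda^{-1}(\ln Q)=O(1/k)$, and any partition suffices. Part (a) follows because the inverse of $h$ on $[1,\infty)$ satisfies $h^{-1}(s)=\Theta(1+s/\ln(2+s))$.

For (c), the definition of $\kappa$ gives $\Lambda(\rho)\le m\rho^2/\kappa^2$ whenever $\rho\ge1/k$. Take $\rho=\kappa\sqrt{(\ln Q-8\ln m)/m}$, which tends to zero. For each $k$, either $\rho\le1/k$ and any partition suffices, or Theorem 1 gives $(1-o(1))\rho$ within the budget, uniformly in $k$. For the matching upper bound, apply (b) with $k=\lceil\sqrt{h(x_*)m/\ln Q}\,\rceil$. □

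### 4.3 The Greedy Algorithm

Greedy merging remains attractive because it is deterministic and handles every $k$ in one run. Its worst case is described by

$$\gamma(m,k)=\max\left\{\frac{2k}{m+k},\ \frac{m/k+k-2}{m-1}\right\}.$$

**Theorem 3.** *Let $u$ be nonnegative and $3\le k\le m$. However ties are broken,*

$$u(G_k)\ \ge\ \gamma(m,k)\,u_k^*\ \ge\ \frac2{\sqrt m+1}\,u_k^*.$$

The second inequality follows from $m/k+k\ge2\sqrt m$. When $m\ge9$, the bound $2/(\sqrt m+1)$ also holds for $k\le2$, by (2).

The case $k=m$ is trivial, so assume $k<m$. Let $\ell_1,\dots,\ell_{m-k}$ be the losses of the successive merges, let $\tau$ be the largest, and write $V=u(G_k)$. Lemma 5 shows that $V$ is close to $W$ when $\tau$ is small. Lemma 6 shows that $V$ is large when $\tau$ is large.

**Lemma 5.** $W-V\le(m-k)\tau/2$.

*Proof.* Put $s(e)=u(\{e\})-w(e)\ge0$. The singleton partition has utility $W+s(E)=V+\sum_t\ell_t$. If $e$ and $e'$ lie in the same class, then (2) gives $\ell(\{e\},\{e'\})\le s(e)+s(e')$.

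Let $\lambda(e)$ be the loss of the step that merges the singleton $\{e\}$, and let $\lambda(e)=\tau$ if there is no such step. List each class as $e_1,\dots,e_n$ in the order in which its singletons are merged, with unmerged ones last. For $i<n$, the pair $\{e_i\},\{e_{i+1}\}$ is available at the step that merges $\{e_i\}$. If $\{e_i\}$ is never merged, the pair is available at every step. In both cases, the greedy rule gives $\lambda(e_i)\le s(e_i)+s(e_{i+1})$.

Let $J$ consist of the $m-k$ entities that are not last in their class. Then $\lambda(J)\le2s(E)$. Each step merges at most two singletons, so

$$(m-k)\tau-2s(E)\ \le\ \sum_{e\in J}(\tau-\lambda(e))\ \le\ 2\sum_t(\tau-\ell_t).$$

Therefore $W-V=\sum_t\ell_t-s(E)\le(m-k)\tau/2$. □

**Lemma 6.** *We have $V\ge k\tau$ and $V\ge W/k+(k-1)\tau/2$.*

*Proof.* Let $G$ be the partition just before the last step of loss $\tau$. Any distinct $A,B\in G$ satisfy $\tau\le\ell(A,B)\le u(A)$, where the second inequality uses monotonicity. Every final cluster contains a member of $G$, so $V\ge k\tau$.

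All later steps have loss below $\tau$, so none of them merges two members of $G$. By induction, each later step enlarges the one cluster that is not in $G$. Consequently, $k-1$ members of $G$ survive to $G_k$.

Put $\delta(C)=u(C)-w(C)/k$, which is nonnegative by (2). Any two survivors satisfy

$$\tau\ \le\ \ell(A,B)\ =\ \delta(A)+\delta(B)-\delta(A\cup B)\ \le\ \delta(A)+\delta(B).$$

There are at least two survivors, so averaging over their pairs shows that their $\delta$-values sum to at least $(k-1)\tau/2$. Finally, $V-W/k=\sum_{C\in G_k}\delta(C)$. □

*Proof of Theorem 3.* Substitute $\tau\ge2(W-V)/(m-k)$ into the two bounds of Lemma 6. They become $(m+k)V\ge2kW$ and $(m-1)V\ge(m/k+k-2)W$. □

Our last result shows that $\gamma$ is tight to within $2/m$. The construction adapts the block instance that Bard *et al.* gave for $m=k^2$.

**Theorem 4.** *For all $3\le k\le m$, there is a nonnegative instance on which every run of the greedy algorithm has $u(G_k)\le(\gamma(m,k)+2/m)\,u_k^*$.*

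*Proof.* Assume $k<m$, and let $0<\varepsilon<1/(2k)$. We will divide the entities into blocks and colour some of them, with no colour repeated in a block. There are two kinds of response. Each colour has a response worth 1 on that colour and 0 elsewhere. Each entity $e$ has a response worth $2+\varepsilon$ on $e$, worth $\varepsilon$ on the rest of its block, and worth 0 elsewhere.

A nonempty subset $A$ of a block has utility $2+\varepsilon|A|$. Merging two such clusters $A,B$ loses 2 if they lie in the same block, and $2+\varepsilon\min(|A|,|B|)$ otherwise. So, provided there are at least $k$ blocks, the greedy algorithm first assembles the blocks.

*Suppose $m<k^2$.* Let $q=\lceil(m-k)/(k-1)\rceil\le k$. Leave $k-q$ entities uncoloured. Give the other $m-k+q\le qk$ entities $q$ colours, each used between 1 and $k$ times. List the entities colour by colour, with the uncoloured ones last, and deal them cyclically into $k$ blocks.

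Then $u(G_k)=2k+\varepsilon m$. Clustering by colour, with the uncoloured entities alone, gives $u_k^*\ge m+k-q\ge m$. Since $kq\le m+k-2$,

$$\frac{2k}{m+k-q}-\frac{2k}{m+k}\ =\ \frac{2kq}{(m+k)(m+k-q)}\ <\ \frac2m.$$

A sufficiently small $\varepsilon$ gives the claim.

*Suppose $m\ge k^2$.* Colour all entities using $k$ colours, and use $n=\lceil m/k\rceil$ blocks. Every block has size $k$, except possibly the last, and every block contains colour 1. Clustering by colour gives $u_k^*\ge m$.

A union of $i\ge2$ blocks has utility $\max(i,2+\varepsilon k)$. Adding a block to such a union loses at most $1+2\varepsilon k<2$, while merging two single blocks loses more than 2. Thus $G_k$ consists of $k-1$ blocks and the union of the remaining $n-k+1$. Its utility is $2k+\varepsilon k^2$ if $m=k^2$, and at most $n+k-1+\varepsilon k^2$ otherwise. In both cases $u(G_k)\le m/k+k+\varepsilon k^2$. Since

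$$\frac{m/k+k}m\ <\ \frac{m/k+k-2}{m-1}+\frac2m,$$

a sufficiently small $\varepsilon$ again gives the claim. □

## 5 Conclusion

The exponent $(m/k^2)h(k\rho)$ governs how many best-response calls an agent needs to recover a fraction $\rho$ of the optimal clustering utility. Sampling attains this exponent, and weighted queries cannot lower it. Greedy merging has worst-case ratio $2/\sqrt m+O(1/m)$, so the hard instance of Bard and colleagues is asymptotically the worst for their algorithm.

Two finer questions remain. Theorems 1 and 2 differ by a polynomial factor in the number of calls, so for a fixed budget $Q=m^c$ they locate the leading constant only to within a factor $1+O(1/c)$. When the target ratio does not tend to zero, they determine the achievable ratio only up to a constant factor.
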